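# Rectilinear obnoxious facility location: four facilities in near-linear time, five as hard as 3SUM

Claude

*Autonomous unpublished manuscript*

**Abstract**

We locate k facilities in a polygonal set with O(n) edges, maximizing the smallest weighted distance among the facilities and from the facilities to n demand points. For the rectilinear norm we give an O(n log² n) algorithm when k ≤ 4. We show that k = 5 is at least as hard as 3SUM, and k = 6 at least as hard as 4SUM. Suppose that the edges have boundedly many directions and the data have O(log n) bits. Then, up to polylogarithmic factors, k = 5 is equivalent to 3SUM and k = 6 is solvable in quadratic time. The Exponential Time Hypothesis excludes time f(k)n^{o(k)}. For the Euclidean norm, k = 3 is already as hard as 3SUM. All the lower bounds use nonconvex simple polygons.

*Keywords:* Obnoxious facilities; Maximin location; 3SUM; Lower bounds

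## 1. Introduction

Tamir [16] showed that two obnoxious facilities can be located in an arbitrary polygonal set, under the rectilinear norm, in O(n log³ n) time. He asked about any fixed number of facilities, and suspected that three can be located in subquadratic time. In this paper we study how far his result extends.

The input is a nonempty compact polygonal set S with O(n) vertices and edges, demand points p₁,…,pₙ, and nonnegative weights wᵢ and a_{st}, not all zero. We seek points q₁,…,q_k solving

*The weighted k-obnoxious facility problem*

$$
\begin{aligned}
\max\ & L\\
\text{s.t. }\ & d(q_s,p_i)\ge w_iL, && 1\le s\le k,\ 1\le i\le n,\\
& d(q_s,q_t)\ge a_{st}L, && 1\le s<t\le k,\\
& q_s\in S, && 1\le s\le k.
\end{aligned}
$$

The distance d is rectilinear, except in Section 5.

### 1.1. Previous and related results

For two Euclidean facilities in a convex polygon, Tamir [16] obtains O(n log⁴ n) time. Katz et al. [9] treat the rectilinear case in which S is a rectangle and all pairs of facilities have the same separation. They test feasibility in O(n log n) time for k ≤ 3, and in O(n^{k−2} log n) time for k ≥ 4. Abravaya and Segal [1] improve on this work, again for a rectangle. A general polygon is more difficult, because the part of it left free by the demand points can have Θ(n²) components.

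More is known when the facilities must be chosen from n given sites. Chan [5] finds four disjoint rectangles among n in near-linear time, and five in about n^{4/3} time. Three disjoint unit discs can be found in O(n^{4/3+ε}) time [2]. For general k these discrete problems take n^{O(√k)} time (see [2,5,11]).

Browne et al. [4] optimally pack unit squares into a polygon of diameter D in 2^{O(D² log D)} n log n time. In their model the whole square, and not only its center, must lie in the polygon. They solve systems of monotone two-variable constraints of the kind used in Section 2.3, where we also need projections of such systems.

Reductions from 3SUM to geometric problems go back to Gajentaan and Overmars [8]. Blank et al. [3] give one for the planar 6-center problem, using cycles of inequalities to force equalities, as we do. A truly subquadratic algorithm for 3SUM has recently been announced ([17]; see [7]). We therefore state our bounds as reductions. None of them depends on that algorithm, or assumes that 3SUM needs quadratic time.

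### 1.2. Our results

Call a family of instances *tame* if all data are rationals with O(log n) bits and the edges of S have O(1) distinct directions. The directions may depend on the instance. The notation Õ hides polylogarithmic factors. For the rectilinear norm we prove the following.

| Facilities | Upper bound | At least as hard as |
|---|---|---|
| k ≤ 4 | O(n log² n) | |
| k = 5 | O(n² log² n); if tame, Õ(time for 3SUM) | 3SUM |
| k = 6 | Õ(n²) if tame | 4SUM |
| fixed k ≥ 7 | Õ(n^{2⌈k/2⌉−4}) if tame | r-SUM, when k = 10r − 8 |

The upper bounds allow arbitrary weights. The lower bounds hold for tame instances in which S is a simple polygon and every a_{st} is 1.

The first row confirms Tamir's suspicion. It also attains, for four facilities, the bound he suggested as a target for two. The second row shows that four is the largest number of facilities allowing near-linear time, unless 3SUM is solvable in near-linear time. The last row shows that, under the Exponential Time Hypothesis (ETH), the n^{O(√k)} bounds of the discrete model do not carry over.

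For the Euclidean norm we reduce 3SUM to the location of three facilities in a simple polygon, with all weights equal to 1.

### 1.3. Definitions and tools

In *r-SUM* we are given r lists of at most n integers, and ask whether one can pick a number from each list so that the sum is zero. For fixed r the integers have O(log n) bits. Sorting partial sums solves the problem in Õ(n^{⌈r/2⌉}) time.

A *polygonal set* consists of the vertices, the edges and some bounded faces of a planar straight-line graph. The map (x,y) ↦ (x+y, x−y) turns the rectilinear norm into the maximum norm, which we use in Sections 2–4. Rectangles and squares are axis-parallel.

Fix a rectangle R₀ containing S, and put

$$Q(L)=\{q\in R_0: d(q,p_i)\ge w_iL \text{ for all } i\},\qquad S(L)=S\cap Q(L).$$

A value L ≥ 0 is *feasible* if the constraints of the problem can be met. The feasible values form an interval [0,L\*]. We use three standard tools.

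**(T1)** The boundary of Q(L) has complexity O(n) [10,16]. Once the coordinates of R₀ and of the n forbidden squares are sorted, a sweep decomposes Q(L) into O(n) closed, possibly degenerate, rectangles with disjoint interiors. It takes O(n log n) time and uses only the sorted orders.

**(T2)** After O(n log n) preprocessing, point location and axis-parallel ray shooting in a planar subdivision of size O(n) take O(log n) time [14].

**(T3)** Suppose that a feasibility test takes O(N log N) time, and that its comparisons involving L are between affine functions of L. Suppose also that these comparisons form O(1) successive stages, each being a sort of O(N) numbers or O(N) independent searches of length O(log N). Then parametric search [12], with Cole's refinement [6], finds L\* in O(N log² N) time.

## 2. A parametric algorithm for at most four facilities

In this section and the next, k is fixed. We first test a given value L.

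### 2.1. Corner facilities and inner facilities

Given a placement, order the facilities by x+y and also by x−y, breaking ties arbitrarily. If t follows s in both orders, then d(q_s,q_t) = x_t − x_s, and we say that t is *east* of s. If t follows s only in the first order, then d(q_s,q_t) = y_t − y_s, and t is *north* of s. West and south are the reverse relations.

A *pattern* is a pair of linear orders on the facilities. It prescribes one inequality for each pair:

$$x_t-x_s\ge a_{st}L\ \text{ if $t$ is east of $s$},\qquad y_t-y_s\ge a_{st}L\ \text{ if $t$ is north of $s$}.$$

The value L is feasible exactly when the inequalities of some pattern have a solution with all points in S(L). We treat the (k!)² patterns separately. We also require q_s to lie in a rectangle H_s, initially R₀.

The last facility of the first order is east or north of each of the others. Hence increasing its coordinates preserves all inequalities. Call it NE. Symmetrically, the first facility of that order is SW, and the first and last facilities of the second order are NW and SE.

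Suppose that some facility s is extreme in both orders. Then it lies in the same direction from all the others, say east. We may place it at a rightmost point of S(L) ∩ H_s, rejecting the pattern if this set is empty. We then delete s and absorb its inequalities into the rectangles of the other facilities.

Repeat this step as long as possible. Either no facility remains, or NE, NW, SE and SW are four distinct facilities. We call these four the *corner* facilities, and the at most k − 4 others the *inner* facilities. (Four extreme objects play a similar role in rectilinear piercing [15].)

### 2.2. Computing a staircase of S(L)

A *chain* is a sequence of O(n) closed segments, possibly single points, along which the first coordinate never decreases and the second never increases. Its *staircase* is the set of points that are coordinatewise at most some point of the chain.

Let H be a rectangle and F = S(L) ∩ H. We show that the points dominated by F form a staircase, and we compute it without constructing F. It suffices to compute the nonincreasing, left-continuous function

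$$\varphi(t)=\max\{y:(x,y)\in F,\ x\ge t\},$$

where max ∅ = −∞.

Clip the rectangles of (T1) to H. Adapting the candidate set of [16], let V consist of

- the vertices of S that are interior to a rectangle, and
- the extreme points of S ∩ σ, for each side σ of each rectangle.

Then V ⊆ F, and V is found by O(n) queries of type (T2). Let t₁ < ⋯ < t_m be the abscissae of the points of V and of the corners of the rectangles. Put t₀ = t₁ − 1.

Fix an interval I = (tᵢ,tᵢ₊₁). Let c be the largest ordinate of a point of V with abscissa at least tᵢ₊₁. Then φ ≥ c on I, and the open quadrant W = {x > tᵢ, y > c} contains no point of V. Consequently:

(∗) *Within W, the set S meets no side of a rectangle and has no vertex in a rectangle.*

Indeed, if S met a side within W, then the rightmost or highest point of S on that side would belong to V ∩ W.

Suppose that φ(t) > c for some t ∈ I. Let q be the rightmost of the highest points of F ∩ {x ≥ t}. By (∗), q is interior to a rectangle R and is not a vertex of S. By the choice of q, it lies in the relative interior of an edge e of negative slope.

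Follow e from q in both directions. By (∗), it neither ends nor leaves R before it leaves W. It therefore stays in R until it reaches x = tᵢ on one side and y = c on the other. It follows that q has abscissa t, that c is finite, and that R is the unique rectangle containing (tᵢ+ε, c+ε) for infinitesimal ε > 0.

Now shoot a ray downward from the top side of R at abscissa tᵢ+ε. The first edge it meets is e. An earlier edge, followed to the right, would stay above e and hence in W. By (∗) it would reach abscissa t inside R, above q, which is impossible.

Thus R and e are found by two queries that depend only on i. We make these queries for each i with c finite. If both succeed, let gᵢ be the part of the returned edge inside the returned rectangle. In every case gᵢ ⊆ F. Hence on I the function φ is the maximum of c and the ordinate of gᵢ, where the latter is defined. Left continuity gives the values at the points tᵢ. We have proved the following.

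**Lemma 2.1.** *The points dominated by S(L) ∩ H form a staircase, whose chain can be computed in O(n log n) time. Each segment of the chain is horizontal or parallel to an edge of S.*

By symmetry, the lemma also supplies the extreme points needed in Section 2.1.

### 2.3. Eliminating the corner facilities

A *monotone constraint* on two distinct real variables u,v says that (±u,±v) lies in a given staircase, with prescribed signs. It can be written as ±v ≤ f(u). Here f is monotone, upper semicontinuous and piecewise linear with O(n) pieces, and may take the value −∞. The roles of u and v can be exchanged.

A *monotone system* has O(1) variables and O(1) monotone constraints. Each variable has a compact *domain* consisting of O(n) intervals.

The coordinates of the remaining facilities form such a system. Their domains are the projections of R₀ for corner facilities, and of H_s for inner facilities. On these domains, each inequality of the pattern is the staircase of one segment.

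For NE we replace the condition q_s ∈ S(L) ∩ H_s by membership in the staircase of Lemma 2.1. This loses nothing, since NE can be moved to a dominating point of S(L) ∩ H_s. The other three corners are treated symmetrically. The conditions q_s ∈ S(L) for the inner facilities are left out of the system.

We now eliminate a variable z with nonempty domain Z. Its constraints have two forms:

$$\pm u\le f(z)\ \text{ with $f$ nondecreasing},\qquad \pm v\le g(z)\ \text{ with $g$ nonincreasing}.$$

If only one form occurs, substitute max Z or min Z for z. This intersects other domains with rays.

Otherwise, fix the other variables. The sets of values of z allowed by the constraints of one form are nested. Hence a suitable z ∈ Z exists if and only if one exists for each pair of constraints, one of each form. For such a pair, the condition is that (±u,±v) is dominated by a point of

$$\Gamma=\{(f(z),g(z)): z\in Z,\ f(z)\text{ and }g(z)\text{ finite}\}.$$

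Merging the breakpoints of f, g and Z shows that the closure of Γ is a chain. The condition is closed, because Z is compact and the two constraints are closed. So it is exactly the staircase of that chain.

If u and v are different variables, we obtain a new monotone constraint. If they are the same variable, we intersect the staircase with the appropriate diagonal line, and restrict the domain to the resulting O(n) intervals. When the two signs agree, this intersection is a ray or is empty.

Each elimination enlarges the system by at most a constant factor and preserves the signs of the remaining variables. Each new segment is axis-parallel or has as its slope a ratio of slopes of g and f. Eliminating the eight corner coordinates gives the following.

**Lemma 2.2.** *For each pattern, one can compute in O(n log n) time a monotone system Σ on the coordinates of the inner facilities. The pattern is solvable if and only if Σ has a solution with every inner facility in S(L). The slopes in Σ do not depend on L, and on tame instances they take O(1) values.*

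### 2.4. The parametric search

For k ≤ 4 there are no inner facilities, so Lemma 2.2 is an O(n log n) feasibility test. Back substitution yields a placement.

Every coordinate computed by the test is affine in L, because all slopes are independent of L. Its comparisons involving L occur in O(1) sorts and O(1) batches of O(n) independent searches or constant-size tests. The search structure for S does not depend on L. The one for the rectangles, like the maxima c, depends only on sorted orders. Thus (T3) applies.

**Theorem 2.3.** *For k ≤ 4, the rectilinear weighted k-obnoxious facility problem in any compact polygonal set with O(n) vertices and edges can be solved deterministically in O(n log² n) time.*

## 3. Algorithms for five or more facilities

### 3.1. The region of the fifth facility

Let k = 5, and consider a pattern that leaves an inner facility q = (x,y). Let M be the set of its positions allowed by Σ. In principle the domains of x and y could cut M into Θ(n²) pieces. We show that this does not happen.

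*Case 1: one of the four directions from q contains no facility.* Say it is north or south. Then y occurs with only one sign, so its domain remains a single interval throughout the elimination.

Split the domain of x at all breakpoints, treating each breakpoint as a separate part. Over each part, M is described by O(1) linear inequalities. As M is closed, it is a union of O(n) closed convex polygons with O(1) sides.

*Case 2: each direction contains exactly one corner facility.* Up to reflection, SW is west of q, NW is north, NE is east and SE is south. Call

$$-x_{SW},\quad y_{NW},\quad x_{NE},\quad -y_{SE}$$

the *primary* values. Increasing a primary value relaxes every inequality in which it occurs.

Each inequality between two corners contains a primary value. Indeed, the pairs SW–NW and SE–NE are separated in y, and the pairs NW–NE and SW–SE in x. By transitivity through q, the pair SW–NE is separated in x and the pair SE–NW in y.

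Take two points of M, each with a valid placement of the corners. For each corner keep the position with the larger primary value. Consider an inequality between corners s and t that contains the primary value of t. It holds in the placement from which s was taken, so it still holds.

The inequalities involving q now hold at both of the given points. Each involves only one coordinate of q, so they hold throughout the bounding rectangle of the two points. Hence M is a rectangle or is empty. We find its projections by eliminating x or y.

The sets S and Q(L) are also unions of O(n) convex pieces, by vertical decomposition and (T1). We conclude:

**Lemma 3.1.** *Testing a value L for five facilities reduces in O(n log n) time to O(1) questions of the form S ∩ Q(L) ∩ M ≠ ∅. Each of the three sets is given as a union of O(n) convex polygons, each defined by O(1) inequalities. On tame instances these inequalities have O(1) distinct normals.*

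A nonempty intersection contains a crossing point of two of the O(n) defining lines. Each of the O(n²) crossings can be tested independently in O(log n) time. Applying (T3) with N = n² gives the next bound.

**Theorem 3.2.** *The rectilinear weighted 5-obnoxious facility problem can be solved in O(n² log² n) time.*

### 3.2. From linear inequalities to sums

Let r be fixed. Let G be a matrix of constant size, and let B₁,…,B_r be lists of at most N vectors. All entries are rationals with O(log N) bits. We ask whether

$$Gz\le b_1+\cdots+b_r \tag{1}$$

has a real solution z for some choice of b_j ∈ B_j.

Fourier–Motzkin elimination of z leaves O(1) conditions α₁+⋯+α_r ≥ 0, where α_j depends only on b_j. Let D = N^{O(1)} bound the denominators. A negative sum is then at most −D^{−r}. So, with the integers β_j = ⌊rD^r α_j⌋ + 1, the condition becomes β₁+⋯+β_r ≥ 1.

We turn this inequality into equations by the scaling idea of [18]. Put Tᵢ = Σ_j ⌊β_j/2^i⌋. Then

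$$2T_{i+1}\le T_i\le 2T_{i+1}+r,$$

and T_m ≤ 0 for a suitable m = O(log N). If T₀ ≥ 1, then the last positive Tᵢ lies in {1,…,r}. Conversely, if any Tᵢ is positive, then so is T₀.

For each of the O(1) conditions, try all pairs (i,Tᵢ) with i < m and 1 ≤ Tᵢ ≤ r. Each combination gives O(1) linear equations in the chosen list items. We pack them into one equation by using a sufficiently large base.

**Lemma 3.3.** *Question (1) reduces in Õ(N) time to polylogarithmically many r-SUM instances of size at most N.*

### 3.3. Tame instances

Fix a pattern, a convex piece of S for each facility, and a separating direction for each pair of a facility and a demand point. What remains is a linear program in 2k+1 variables, and L\* is the optimum of one such program. On tame instances L\* is therefore a rational with O(log n) bits. As in [16], search over the rationals [19] finds it with O(log n) tests, at values with O(log n) bits. All numbers computed in Section 2 then have O(log n) bits.

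For k = 5, we must select one piece from each of the three sets of Lemma 3.1 so that the pieces have a common point. Divide each list into O(1) groups having the same left-hand sides. For each triple of groups, this is question (1) with r = 3 and N = O(n).

For general k, we build a list for each inner facility s. Draw the following O(n) lines in the plane of (x_s,y_s):

- the lines defining the pieces of S and Q(L);
- the lines supporting the chains of the constraints of Σ between x_s and y_s;
- the axis-parallel lines through the endpoints of the two domains, and through the breakpoints of all constraints involving x_s or y_s.

Their arrangement has O(n²) relatively open cells, of all dimensions. Each has O(1) sides, as there are O(1) directions. The conditions involving only q_s hold either everywhere or nowhere on a cell. We keep the cells on which they hold.

Assign each constraint between two inner facilities to one of the two. Write it as ±v ≤ f(u), with u a coordinate of that facility. On each of its cells, f is affine or identically −∞, and in the latter case we discard the cell. Since all constraints are closed, we may use the same affine function on the closure of the cell.

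A choice of one cell per inner facility now gives a linear system. Its matrix is one of O(1) possibilities, and each right-hand side depends on a single cell. After grouping, this is question (1) with r ≤ k − 4 and N = O(n²).

**Theorem 3.4.** *On tame instances, the rectilinear weighted 5-obnoxious facility problem reduces in Õ(n) time to polylogarithmically many 3SUM instances of size O(n). For each fixed k ≥ 6, tame instances can be solved in Õ(n^{2⌈k/2⌉−4}) time. In particular, six facilities take Õ(n²) time.*

## 4. Lower bounds for the rectilinear case

We start from an r-SUM instance with nonempty lists of integers in [−U,U]. Every a_{st} will be 1, and the question will be whether L = 1 is feasible. A demand point p of weight w then removes the open square with center p and side 2w. Put

$$\tau=\frac1{10r},\qquad \Lambda=6rU,\qquad K=\Lambda U,\qquad \delta=\frac1{100K}.$$

### 4.1. Windows and loops

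Choose k *anchors* c₁,…,c_k with half-integer coordinates of size O(k). Each pair, suitably ordered, must be of one of three kinds:

- a *horizontal link*, with c_t − c_s = (1,h) and |h| ≤ 1/2;
- a *vertical link*, with c_t − c_s = (h,1) and |h| ≤ 1/2;
- a pair at distance at least 3/2.

Near c_s we write points as c_s + δ(ξ,η). The *window* of c_s is the square |ξ|,|η| ≤ K.

Suppose that S(1) lies in the union of the windows. A feasible placement then has exactly one facility in each window. Its separation constraints are precisely

$$\xi_s\le\xi_t\ \text{ for horizontal links},\qquad \eta_s\le\eta_t\ \text{ for vertical links}.$$

Each window will either lie entirely in S or meet S in a family of strips

$$Z(\lambda,A)=\{(\xi,\eta): |\xi-\lambda\eta-a|\le\tau\text{ for some }a\in A\},$$

where |λ| ≤ 1 and A is a set of integers in [−U,U].

*The polygon.* Regard a full window as the single strip |ξ| ≤ K. Extend the strips of each window to η = ±2K, and join them by the bar [−3K,3K] × [2K,3K]. Prolong each bar to the right until it meets a thin vertical corridor at distance 1/4 from its anchor. Anchors with the same abscissa share a corridor. The corridors avoid all strips, because the anchors have half-integer coordinates. Join the corridors by one horizontal corridor below all anchors. The union S is a simple polygon with O(1) vertices per strip.

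*Confining S(1) to the windows.* Around each window, remove the four open squares of side 1/2 centered at c_s ± (0.26,0) and c_s ± (0,0.26). They cover all points outside the window at distance less than 1/4 from c_s.

Next take the points of the grid (ℤ/8)² that are within distance 1 of S and at distance at least 1/4 from all anchors. Remove the open square of side 1/4 around each. These O(k²) squares cover the rest of S outside the windows. None of the removed squares meets a window.

*Loops.* A *loop* is a cycle of links that runs east, then north, then west, then south. Its lower right and upper left turning anchors receive Z(1,{0}). Its other two turning anchors receive Z(−1,{0}).

The *readings* of the loop are ξ on its bottom side, η on its right side, −ξ on its top side and −η on its left side. A turning anchor has two readings. As we go around the loop, the reading cannot decrease along a link, and it decreases by at most τ at each turn. This proves the first part of the next lemma, and the second is immediate.

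**Lemma 4.1.** *In a feasible placement, any two readings of a loop differ by at most 4τ. Giving all readings a common value in [−K,K] satisfies the links and turns of the loop.*

### 4.2. Five and six facilities

We first build a *sum window* for two lists A and B. Take the strips Z(1/Λ,A). Within the window they satisfy |ξ| ≤ 2U+τ < Λ/2.

For consecutive elements b < b′ of B ∪ {−U−1,U+1}, remove the open square centered on ξ = 0 with vertical extent (Λb,Λb′). It has side at least Λ, so it cuts all the strips within the window. It meets no other window. Every remaining point satisfies

$$\eta=\Lambda b,\qquad |\xi-(a+b)|\le\tau$$

for some a ∈ A and b ∈ B. All points (a+b, Λb) remain. Thus O(n) edges and demand points represent all the sums in A+B.

Given 3SUM lists A, B, C, take the anchors

$$c_1=(0,0),\quad c_2=(1,-\tfrac12),\quad c_3=(2,0),\quad c_4=(\tfrac32,1),\quad c_5=(\tfrac12,1).$$

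Cyclically consecutive anchors are linked, and all other pairs are at distance at least 3/2. The anchors form a loop that turns at c₁, c₃, c₄ and c₅. Give c₂ the sum window for A and B.

In the window of c₃, remove the square (γ,γ′)² for all consecutive elements γ < γ′ of (−C) ∪ {−K−1,K+1}. A remaining point of the strip |ξ−η| ≤ τ has ξ within τ of −C, since otherwise ξ and η would lie in the same gap. All points (−c,−c) with c ∈ C remain.

If L = 1 is feasible, then comparing the readings ξ₂ and ξ₃ gives |a+b+c| ≤ 6τ < 1 for some a ∈ A, b ∈ B, c ∈ C. Hence a+b+c = 0. Conversely, given such a triple, set every reading to a+b and set η₂ = Λb.

Given 4SUM lists A, B, C, D, use instead the loop

$$(0,0),\quad(1,-\tfrac12),\quad(2,0),\quad(2,1),\quad(1,\tfrac32),\quad(0,1).$$

Again nonconsecutive anchors are at distance at least 3/2. Give the second anchor the sum window for A and B, and the fifth the sum window for C and D. Their readings are within τ of some a+b and some −(c+d), respectively. By Lemma 4.1, L = 1 is feasible exactly when a+b+c+d = 0 has a solution.

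Both instances have size O(n), use at most five edge directions, and are built in O(n log n) time. Together with Theorem 3.4 this gives the following.

**Theorem 4.2.** *3SUM reduces in O(n log n) time to one tame rectilinear instance of size O(n) with five facilities. 4SUM reduces in the same way to one with six facilities. In both, S is a simple polygon and all a_{st} equal 1. Consequently:*

*(i) For every c ≥ 1, tame instances with five facilities can be solved in Õ(n^c) time if and only if 3SUM can.*

*(ii) The exponent 2 for tame instances with six facilities is optimal, unless 4SUM can be solved in O(n^{2−ε}) time for some ε > 0.*

### 4.3. Many facilities

Let A₁,…,A_r be the lists, with r ≥ 3. We use a continuous analogue of the grid construction of [11]. Identify (i,j) ∈ ℤ² with the anchor

$$i\,(1,\tfrac12)+j\,(-\tfrac12,1).$$

Horizontal and vertical grid edges become horizontal and vertical links. Any other two grid points have images at squared Euclidean distance at least 5/2. Their maximum-norm distance thus exceeds 1, and so is at least 3/2.

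For j = 1,…,r−1, let loop j consist of the twelve boundary points of {2j,…,2j+3}². Loops j−1 and j cross at (2j+1,2j) and (2j,2j+1). There are no other common points, and every grid edge between chosen points belongs to a loop. The number of anchors is

$$12(r-1)-2(r-2)=10r-8.$$

Besides the strips at the turns, assign

- Z(0,A₁) to (3,2), on the bottom of loop 1;
- Z(1,A_j) to (2j+1,2j), for 2 ≤ j ≤ r−1;
- Z(0,A_r) to (2r,2r+1), on the top of loop r−1.

All other windows are full. At the crossing (2j+1,2j), the coordinate ξ is a reading of loop j, and η is a reading of loop j−1.

A feasible placement therefore selects numbers a_j ∈ A_j with the following properties, each up to an error τ. The number a₁ is a reading of loop 1. For 1 < j < r, the number a_j is a reading of loop j minus a reading of loop j−1. The number a_r is minus a reading of loop r−1. Adding, and using Lemma 4.1,

$$|a_1+\cdots+a_r|\le r\tau+4(r-1)\tau<1.$$

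So the sum is zero. Conversely, given a zero sum, set all readings of loop j to a₁+⋯+a_j, and set unused coordinates to zero. No coordinate is a reading of two loops, so this is a feasible placement.

Pătraşcu and Williams [13] show that ETH excludes time f(r)n^{o(r)} for r-SUM on integers with O(r log n) bits. We obtain:

**Theorem 4.3.** *For r ≥ 3, r-SUM reduces to a rectilinear instance with 10r − 8 facilities and all a_{st} = 1. The instance has O(r²) demand points, and S is a simple polygon with O(rn) edges in four directions. Under ETH, the problem has no f(k)n^{o(k)} time algorithm for any computable f.*

## 5. A lower bound for three facilities in the Euclidean case

Now d is Euclidean and all weights are 1. Let A, B, C be 3SUM lists in [−U,U], with U ≥ n ≥ 2, and write −C = {γ₁,…,γₙ}.

Put ε = U^{−m} for a large constant m. The letter E denotes any quantity of absolute value at most U^{O(1)}ε⁶, with an exponent independent of m. Thus E is negligible compared with ε⁵.

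### 5.1. The construction

We use three coordinate frames, based at the vertices of an equilateral triangle of side 1. With ω = e^{2πi/3}, the point (s,h) of frame j ∈ {0,1,2} is the complex number ω^j(1/√3 + h + is). Put

$$\sigma_\ell=4\ell\varepsilon^2,\qquad \sigma=\sigma_{n+1},\qquad \kappa=\tfrac{3\sqrt3}{2},\qquad J_\ell=\{s:|s-\sigma_\ell|\le (U+1)\varepsilon^3\}\quad(1\le\ell\le n).$$

The polygon has one *cluster* in each frame, contained in 0 ≤ s ≤ σ, |h| ≤ 3σ².

Cluster 0 consists of the strips |h − aε⁵| ≤ ε⁵/10, for a ∈ A. Cluster 1 consists of the corresponding strips for B.

Cluster 2 is the region −3σ² ≤ h ≤ g(s). On J_ℓ, the function g is the chord of the parabola −κs² − (γ_ℓ − 1/10)ε⁵. On each remaining interval of [0,σ], it is the chord of −κs² − 3Uε⁵. Each chord lies below its parabola, and on J_ℓ the difference is E.

For each ℓ, place demand points at

$$(\sigma_\ell-\varepsilon^2,\ 1-\tfrac12\varepsilon^4)\ \text{ in frame 0},\qquad (\sigma_\ell+\varepsilon^2,\ 1-\tfrac12\varepsilon^4+(\gamma_\ell+\tfrac15)\varepsilon^5)\ \text{ in frame 1}.$$

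To connect the pieces, add in each frame the stem [−ε³,0] × [−ε⁴/2,3/2], and a demand point at (0, 1−ε⁴). Join the outer ends of the stems by a corridor with O(1) edges, running two thirds of the way around the annulus 2 ≤ |z| ≤ 2.2. Add twelve equally spaced demand points on |z| = 2.

The result is a simple polygon S. For |L−1| ≤ ε⁶, the last fifteen demand points forbid the stems and the corridor. They forbid no cluster point with s ≥ 3ε² and h ≤ ε⁴. A demand point of one frame forbids no point in the cluster of another.

### 5.2. Correctness

Let D be the distance from (s,h) in frame j to (s′,h′) in frame j+1, with indices modulo 3. Direct expansion gives

$$D^2-1=(s'-s)+\sqrt3(h+h')+(s^2+ss'+s'^2)+\sqrt3(s'h-sh')+(h^2+hh'+h'^2). \tag{2}$$

Consider cluster points (s_j,h_j), one in each frame, whose coordinates s_j are all within U^{O(1)}ε⁴ of one value s. For these, (2) becomes

$$D_j^2-1=s_{j+1}-s_j+\sqrt3(h_j+h_{j+1})+3s^2+E. \tag{3}$$

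For |L−1| ≤ ε⁶, expanding the lower arcs of the two discs with index ℓ shows that they impose the conditions

$$
\begin{aligned}
h_0&\le \varepsilon^2(s_0-\sigma_\ell)+\tfrac12(s_0-\sigma_\ell)^2+E,\\
h_1&\le(\gamma_\ell+\tfrac15)\varepsilon^5-\varepsilon^2(s_1-\sigma_\ell)+\tfrac12(s_1-\sigma_\ell)^2+E.
\end{aligned}\tag{4}
$$

Suppose that L = 1 − ε⁶ is feasible. Each cluster then contains one facility. By (2), s_{j+1} − s_j ≥ −U^{O(1)}ε⁴ for all three j. Hence (3) holds with s = s₂. Summing it over j gives

$$h_0+h_1+h_2+\kappa s_2^2\ge E.$$

Since h₀+h₁ ≤ (2U+1/5)ε⁵, the definition of g forces s₂ ∈ J_ℓ for some ℓ. It then gives h₀+h₁ ≥ (γ_ℓ − 1/10)ε⁵ + E. Adding the two conditions (4) gives h₀+h₁ ≤ (γ_ℓ + 1/5)ε⁵ + E.

On the other hand, h₀+h₁ is within ε⁵/5 of (a+b)ε⁵ for some a ∈ A and b ∈ B. Therefore a+b = γ_ℓ.

Conversely, suppose that a+b = γ_ℓ. Put

$$s=\sigma_\ell+(a+\tfrac1{10})\varepsilon^3,\quad h_0=a\varepsilon^5,\quad h_1=b\varepsilon^5,\quad h_2=-\kappa s^2-(\gamma_\ell-\tfrac1{20})\varepsilon^5.$$

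With θ = √3 ε⁵/30, define s₀ = s and

$$s_{j+1}=s_j-\sqrt3(h_j+h_{j+1})-3s^2+\theta.$$

The three increments sum to zero, and each has size at most U^{O(1)}ε⁴. The three points lie in their clusters. By (3), each squared distance is 1+θ+E.

Both conditions (4) for ℓ hold with slack ε⁵/10 + E. For ℓ′ ≠ ℓ we have |s_j − σ_{ℓ′}| ≥ 3ε², so the right-hand sides of (4) exceed ε⁴. Hence L = 1 + ε⁶ is feasible.

Finally, move all vertices and demand points by at most ε⁷ to rational points with O(log U) bits. Nonadjacent edges are Ω(ε⁵) apart, so the polygon stays simple. It moves by at most ε⁷ in Hausdorff distance, so L\* changes by at most 2ε⁷. Thus L\* ≥ 1 exactly when the 3SUM instance has a solution.

**Theorem 5.1.** *3SUM reduces in Õ(n) time to the Euclidean 3-obnoxious facility problem, with all weights equal to 1, O(n) demand points, and a simple polygon with O(n) edges.*

## 6. Final comments

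The equivalence with 3SUM and the quadratic bound for six facilities are proved only for tame instances. With arbitrary edge directions, Lemma 3.1 still reduces five facilities to intersecting three polygonal sets, but the resulting conditions are no longer additive. We do not know whether this case is harder than 3SUM.

Our lower bounds use nonconvex polygons, and the rectilinear ones use unequal demand weights. They do not limit what can be achieved when S is convex. For large k, the exponent of the rectilinear problem on tame instances grows linearly under ETH, by Theorems 3.4 and 4.3. Its exact rate of growth remains open.

## References

[1] S. Abravaya, M. Segal, Maximizing the number of obnoxious facilities to locate within a bounded region, Comput. Oper. Res. 37 (2010) 163–171.

[2] P.K. Agarwal, M. Overmars, M. Sharir, Computing maximally separated sets in the plane, SIAM J. Comput. 36 (2006) 815–834.

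[3] L. Blank, K. Bringmann, P. Chalermsook, Karthik C.S., B. Kolbe, H. Le, G. van Wordragen, Fine-grained complexity of continuous Euclidean k-center, arXiv:2603.28265.

[4] R. Browne, M. Goswami, P.N. Kasthurirangan, et al., A near linear EPTAS for square packing in polygonal domains, arXiv:2612.49140.

[5] T.M. Chan, Finding triangles and other small subgraphs in geometric intersection graphs, Proc. SODA, 2023; arXiv:2211.05345.

[6] R. Cole, Slowing down sorting networks to obtain faster sorting algorithms, J. ACM 34 (1987) 200–208.

[7] N. Fischer, Beyond 3SUM-hardness for geometric problems, arXiv:2610.32162.

[8] A. Gajentaan, M.H. Overmars, On a class of O(n²) problems in computational geometry, Comput. Geom. 5 (1995) 165–185.

[9] M.J. Katz, K. Kedem, M. Segal, Improved algorithms for placing undesirable facilities, Comput. Oper. Res. 29 (2002) 1859–1872.

[10] K. Kedem, R. Livne, J. Pach, M. Sharir, On the union of Jordan regions and collision-free translational motion amidst polygonal obstacles, Discrete Comput. Geom. 1 (1986) 59–71.

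[11] D. Marx, A. Sidiropoulos, The limited blessing of low dimensionality: when 1−1/d is the best possible exponent for d-dimensional geometric problems, Proc. SoCG, 2014.

[12] N. Megiddo, Applying parallel computation algorithms in the design of serial algorithms, J. ACM 30 (1983) 852–865.

[13] M. Pătraşcu, R. Williams, On the possibility of faster SAT algorithms, Proc. SODA, 2010.

[14] N. Sarnak, R.E. Tarjan, Planar point location using persistent search trees, Comm. ACM 29 (1986) 669–679.

[15] M. Sharir, E. Welzl, Rectilinear and polygonal p-piercing and p-center problems, Proc. SoCG, 1996.

[16] A. Tamir, Locating two obnoxious facilities using the weighted maximin criterion, Oper. Res. Lett. 34 (2006) 97–105.

[17] Truly subquadratic 3SUM and truly subcubic APSP via triangles in sparse lopsided graphs, preprint, as cited in [7].

[18] V. Vassilevska Williams, R. Williams, Finding, minimizing, and counting weighted subgraphs, SIAM J. Comput. 42 (2013) 831–854.

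[19] E. Zemel, On search over rationals, Oper. Res. Lett. 1 (1981) 34–38.
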